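# On the PageRank matrix game: under sampling and entry access the optimal accuracy exponent is 4/3

Claude

*Autonomous unpublished manuscript*

Let $P$ be a stochastic $n\times n$ matrix. Gasnikov and Dmitriev (2014) look for its PageRank vector by solving the game

$$f(p)=\max_{u\in S_n(1)}\langle u,(P^T-I)p\rangle\to\min_{p\in S_n(1)},$$

where $S_n(1)$ is the unit simplex. With at most $s$ nonzero entries in every row and column, they reach $f(p)\le\varepsilon$ with probability $1-\sigma$ in $O(n+s\ln n\ln(n/\sigma)/\varepsilon^2)$ operations.

Put $L=\ln(1/(\varepsilon\sigma))$, where $\varepsilon\le 1/2$ and $\exp(-\varepsilon^{-1/2})\le\sigma\le1/2$. Suppose that drawing a transition from a given row and reading a given entry have unit cost. We show that $O((L/\varepsilon^2)^{2/3})$ operations then suffice for every stochastic matrix, whatever its size, sparsity or spectral gap. If the nonzero entries in each row are equal, the lists of outgoing links are the only access needed.

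For small $\varepsilon$ and $n\ge1/\varepsilon$ this bound is optimal up to an absolute constant. In the same range, the query complexity for matrices with at most $s\ge4$ nonzero entries per row is

$$\Theta\left(\min\left\{\Big(\frac{L}{\varepsilon^2}\Big)^{2/3},\ \frac{\sqrt{sL}}{\varepsilon},\ \frac{s\ln s}{\varepsilon\ln(1/\varepsilon)}\right\}\right),$$

and the two-sided goal $\|P^Tp-p\|_\infty\le\varepsilon$ has complexity $\Theta(\sqrt L\,\varepsilon^{-3/2})$ on general matrices.

## 1. Introduction

A PageRank vector [2] of a row-stochastic matrix $P=(p_{ij})$ is a probability distribution $p_*$ with $P^Tp_*=p_*$. Write $A=P^T-I$. The function above is the one-sided residual

$$f(p)=\max_j(Ap)_j .$$

The coordinates of $Ap$ sum to zero, so $0\le f(p)\le\|Ap\|_\infty$, and $f$ vanishes exactly at PageRank vectors.

The main theorem of Gasnikov and Dmitriev [1] applies the Grigoriadis–Khachiyan algorithm [3] to $f$. It uses $O(\varepsilon^{-2}\ln(n/\sigma))$ iterations and

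$$O\left(n+\frac{s\ln n\,\ln(n/\sigma)}{\varepsilon^2}\right)\tag{1}$$

operations. We remove both $n$ and $s$ from this estimate, lower the exponent of $1/\varepsilon$ from $2$ to $4/3$, and prove a matching lower bound.

These statements depend on how the matrix is accessed. We consider three kinds of queries, each counted as one operation.

- A *transition query* takes $i$ and returns $j$ with probability $p_{ij}$, using fresh randomness.
- An *entry query* takes $(i,j)$ and returns $p_{ij}$.
- A *list query* returns either the number of nonzero entries in a given row or column, or the position and value of the $t$-th of them.

The main upper bound uses the first two kinds. The lower bounds allow all three.

Call $P$ a *link matrix* if the nonzero entries within each row are equal. This is the transition matrix of the simple random walk on a directed graph. For link matrices our bound for $f$ needs only the lists of outgoing links, in any order and with no preprocessing.

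**Remark 1.** As in [1], arithmetic operations and the generation of a uniform random number have unit cost. Vectors, including the answer, are stored by their nonzero coordinates. Access to a coordinate costs $O(1)$, for example with lazily initialized arrays [19, Exercise 2.12].

**Remark 2.** Our theorems, like the theorem of [1], concern the residual. A small residual alone does not imply that $p$ is close to $p_*$.

Section 2 compares the results with earlier work. Section 3 proves a concentration inequality by standard means and extracts from it the information about a random walk that we need. Section 4 contains the new algorithm and its cost (Theorem 1). Section 5 gives the exact order of the query complexity (Theorem 2). Both theorems are proved in the Appendix.

## 2. Earlier and new methods for the PageRank residual: survey and discussion

In the table, "complexity" is the number of operations that brings the objective below $\varepsilon$. The last two lines assume $\sigma\ge\exp(-\varepsilon^{-1/2})$.

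| **Method** | **Condition** | **Complexity** | **Objective** |
|---|---|---|---|
| Stochastic mirror descent [5] | none | $O(n\ln(n/\sigma)/\varepsilon^2)$ | $\lVert Ap\rVert_\infty$ |
| Polyak–Tremba [6] | $S$ | $O(sn/\varepsilon)$ | $\lVert Ap\rVert_1$ |
| Gasnikov–Dmitriev [1] | $\bar S$ | (1) | $f$ |
| Anikin et al. [4] | $\bar S$ | (1) | $\lVert Ap\rVert_\infty$ |
| Cohen et al. [7] | none | $\tilde O(\mathrm{nnz})$ | $\lVert Ap\rVert_2$ |
| Carmon et al. [8] | sampling of entries | $\tilde O(n+\Gamma^2/\varepsilon^2)$ | $\mathbb E f$ |
| Carmon et al. [8] | none | $\tilde O(\mathrm{nnz}+\Gamma\sqrt{\mathrm{nnz}}/\varepsilon)$ | $\mathbb E f$ |
| One random walk (folklore; Section 3) | transition queries | $O(L/\varepsilon^2)$ | $\lVert Ap\rVert_\infty$ |
| **Theorem 1(a)** | $Q$, or link matrix | $O(L^{2/3}/\varepsilon^{4/3})$ | $f$ |
| **Theorem 1(b)** | $Q$ | $O(L^{1/2}/\varepsilon^{3/2})$ | $\lVert Ap\rVert_\infty$ |

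The abbreviations are as follows.

- $S$: every row has at most $s$ nonzero entries.
- $\bar S$: every row and every column has at most $s$ nonzero entries.
- $Q$: transition and entry queries are available.
- $\mathrm{nnz}$ is the number of nonzero entries of $P$, and $\Gamma$ is the largest Euclidean norm of a row or column of $A$.
- $\tilde O$ hides logarithmic factors, including logarithms of condition numbers in [7].

Each earlier line either grows at least linearly with $n$ or contains $\varepsilon^{-2}$. We know of no earlier bound that avoids both for arbitrary stochastic matrices.

The closest faster methods solve related problems under additional assumptions.

- The local push method of Andersen, Chung and Lang [9] approximates personalized PageRank with teleportation probability $\alpha$ in time $O(1/(\alpha\varepsilon))$. Its residual is normalized by degrees. On undirected graphs this was recently improved to $\tilde O(\min\{\alpha^{-1/2}\varepsilon^{-1},\varepsilon^{-2}\})$ in [10] and to $\varepsilon^{-1-o(1)}$ in [11].
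- For constant $\alpha$, Wei, Wen and Yang [12] obtain $\|p-p_*\|_\infty\le\varepsilon$ in time $\tilde O(\sqrt{\mathrm{nnz}}/\varepsilon)$ on directed graphs and $\tilde O(\sqrt s/\varepsilon)$ on undirected graphs.
- Weare and Webber [13] beat the Monte Carlo rate when the iteration is contractive and the entries of the solution decay.

Several ingredients of our algorithm are known. Leaving some mass at each processed vertex, in order to bound the number of such vertices, is the principle of the divisible sandpile [14]. It is used for PageRank in [9], [10]. Supplementing Monte Carlo with backward computation at heavy vertices is the idea of [12]. Periodic exact recomputation of a sampled quantity comes from variance reduction [15], [8]. A trade-off of the form $\sqrt k/\varepsilon$ also appears in distributed counting [16], [17].

What is new is the way these are combined. A short random walk leaves a residual with a known majorant of small total mass. This mass can be dispersed using few vertices, and a doubling threshold makes a spectral gap unnecessary.

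## 3. The random walk method

We need a concentration bound that allows adaptively chosen rows and contains no $\ln n$.

Let $(\mathcal F_t)$ be a filtration. For $t=1,\dots,T$, let $i_t$ be $\mathcal F_{t-1}$-measurable, and let $j_t$ be $\mathcal F_t$-measurable with $\Pr(j_t=j\mid\mathcal F_{t-1})=p_{i_tj}$. Put

$$N_j(\tau,t)=\#\{t'\in(\tau,t]:j_{t'}=j\},\qquad \Lambda_j(\tau,t)=\sum_{t'\in(\tau,t]}p_{i_{t'}j}.$$

**Lemma 1.** *Let $0<\eta\le1/2$ and $\ell\ge1$. With probability at least $1-2T^2e^{-\ell}$, for all $j$ and all $0\le\tau\le t\le T$,*

$$|N_j(\tau,t)-\Lambda_j(\tau,t)|\le\eta N_j(\tau,t)+2\ell/\eta.\tag{2}$$

*Proof.* Fix $j$ and $\tau$. Since $1\pm\eta q\le e^{\pm\eta q}$, the two processes

$$(1\pm\eta)^{N_j(\tau,t)}e^{\mp\eta\Lambda_j(\tau,t)},\qquad t\ge\tau,$$

are nonnegative supermartingales starting at $1$. By the maximal inequality, each reaches $e^\ell$ with probability at most $e^{-\ell}$, conditionally on $\mathcal F_\tau$. If neither does, the inequalities $\ln(1\pm\eta)\ge\pm\eta-\eta^2$ give

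$$|N_j(\tau,t)-\Lambda_j(\tau,t)|\le\eta N_j(\tau,t)+\ell/\eta\quad\text{for all }t\ge\tau.\tag{3}$$

The set $J_\tau=\{j:N_j(0,\tau)+\Lambda_j(0,\tau)\ge1\}$ is $\mathcal F_\tau$-measurable and has at most $2\tau$ elements. Hence (3) holds for all $\tau<T$ and $j\in J_\tau$, except with probability at most $\sum_{\tau<T}4\tau e^{-\ell}\le2T^2e^{-\ell}$.

Now let $j\notin J_\tau$. Let $\tau'$ be the first time in $(\tau,t]$ with $j\in J_{\tau'}$, or put $\tau'=t$ if there is none. Both $N_j(\tau,\tau')$ and $\Lambda_j(\tau,\tau')$ lie in $[0,2]$, so they differ by at most $2\le\ell/\eta$. The interval $(\tau',t]$ is empty or is covered by (3). Adding the two estimates proves (2). ∎

Apply the lemma to a trajectory $\xi_0=1,\xi_1,\dots,\xi_T$ of the chain. With $e_j$ denoting the coordinate vectors, put

$$x=\frac1T\sum_{t=0}^{T-1}e_{\xi_t},\qquad x'=\frac1T\sum_{t=1}^{T}e_{\xi_t}.$$

Then $T(P^Tx)_j=\Lambda_j(0,T)$, $Tx'_j=N_j(0,T)$ and $|x_j-x'_j|\le1/T$. On the event of the lemma,

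$$|(Ax)_j|\le\eta x'_j+\frac{3\ell}{\eta T}\quad\text{for all }j.\tag{4}$$

The choice $\eta=\varepsilon/2$ gives the usual Monte Carlo bound $T=O(L/\varepsilon^2)$.

We shall take $\eta$ much larger, of order $(\varepsilon L)^{1/3}$. The term $\eta x'$ is then too large to ignore. But it is a known nonnegative vector, and its total mass is only $\eta$.

## 4. The push-and-refresh algorithm

Given $b\ge0$, the algorithm looks for $y\ge0$ such that all coordinates of $r=b+Ay$ are small. Increasing $y_i$ moves mass of $r$ from $i$ to its out-neighbours and preserves the total mass. The vector $r$ is never computed in full. We keep an estimate $\hat r$, update it by random transitions, and recompute a coordinate after it has been hit $h$ times.

Let $\varepsilon,\sigma\in(0,1/2]$, and put

$$M=\lceil16/\varepsilon\rceil,\qquad \ell=\lceil14\ln(M/\sigma)\rceil=O(L).$$

The input consists of vectors $x,b\ge0$ with $b\ne0$, and an integer $1\le K\le16M$. We also use a bound $d$ on the number of nonzero entries in a column. It equals $n$ unless stated otherwise.

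**Step 1. Initialization:** $\mu:=\|b\|_1$, $X:=x$, $\theta:=\mu/K$.

**Step 2. Start of a round:** set

$$k:=\mu/\theta,\quad h:=4\ell+\lceil\min\{k,d\}\rceil,\quad B:=\lceil6\sqrt{h\ell}\,\rceil,\quad\delta:=\theta/B.$$

Set $y:=0$, $\hat r:=b$, $t:=0$, and all counters $c_j:=0$.

**Step 3. Choice of a vertex:** if $t=MB$, or if $\hat r_i<3\theta$ for all $i$, go to Step 6. Otherwise set $t:=t+1$ and choose any $i$ with $\hat r_i\ge3\theta$.

**Step 4. Random push:** draw $j$ with probability $p_{ij}$, and set

$$y_i:=y_i+\delta,\quad\hat r_i:=\hat r_i-\delta,\quad\hat r_j:=\hat r_j+\delta,\quad c_j:=c_j+1.$$

**Step 5. Refresh:** if $c_j=h$, set $c_j:=0$ and

$$\hat r_j:=b_j-y_j+\sum_{i':\,y_{i'}>0}y_{i'}p_{i'j}.$$

In either case go to Step 3.

**Step 6. End of a round:** set $X:=X+y$. Set $b_j:=\hat r_j-\theta$ where $\hat r_j\ge3\theta$, and $b_j:=0$ elsewhere. If $b\ne0$, set $\theta:=2\theta$ and go to Step 2.

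**Step 7. Answer:** $p=X/\|X\|_1$.

A run is cut off, with an arbitrary answer, if $\theta$ exceeds $\mu$ or if the claimed budget of operations or queries is exceeded. This counts as a failure, so all cost bounds below hold in the worst case.

We use three starts.

- **Walk start.** Choose an integer $1\le K\le M/2$. Run the walk of Section 3 for $T_0=\lceil3M^2\ell/K\rceil$ steps. Take its vector $x$, and $b=(K/M)x'$.
- **Uniform start.** Put $n_0=\min\{n,M\}$. Take $x=0$, $b$ uniform on $\{1,\dots,n_0\}$, and $K=16n_0$.
- **Point start**, under condition $S$ with $s\ge2$. Put $\nu=\max\{1,\lfloor\ln M/(2\ln s)\rfloor\}$. Take $x=0$, $b=e_1$ and $K=\lceil16M/\nu\rceil$.

The exponent $4/3$ arises as follows. A vertex that has pushed keeps mass at least $\theta$, so at most $k$ vertices push in a round. A refresh therefore costs no more than the $h$ pushes that triggered it. Since $k$ halves from round to round, all rounds together cost about $M\sqrt{K\ell}$. The walk costs about $M^2\ell/K$. The two costs balance at $K\approx(M^2\ell)^{1/3}$.

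**Theorem 1.** *Let $P$ be any stochastic matrix and $\varepsilon,\sigma\in(0,1/2]$. Put $L=\ln(1/(\varepsilon\sigma))$ and $\Delta=\varepsilon^{-1}L\ln(1/\varepsilon)$. Each of the following accuracy guarantees holds with probability at least $1-\sigma$.*

*(a) With the walk start and $K=\min\{\lceil(M^2\ell)^{1/3}\rceil,\lfloor M/2\rfloor\}$, the algorithm returns $p\in S_n(1)$ with $0\le f(p)\le\varepsilon$ in*

$$O\left(\Big(\frac{L}{\varepsilon^2}\Big)^{2/3}+\Delta\right)$$

*operations, using transition and entry queries. For a link matrix, list queries to rows suffice instead.*

*(b) With the uniform start, it returns $p\in S_n(1)$ with $\|Ap\|_\infty\le\varepsilon$ in $O(\sqrt L\,\varepsilon^{-3/2}+\Delta)$ operations, using transition and entry queries.*

*(c) Under condition $\bar S$, the uniform start with $d=s$ gives $\|Ap\|_\infty\le\varepsilon$ in $O(\varepsilon^{-1}\sqrt{sL}\ln(1/\varepsilon)+\Delta)$ operations, using all three kinds of queries. If only list queries to rows are available, $O(s/\varepsilon)$ further operations suffice.*

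*If $\sigma\ge\exp(-\varepsilon^{-1/2})$, the term $\Delta$ can be omitted in (a) and (b). All constants are absolute.*

**Remark 3.** The last case of (c) covers the setting of [1], where a sparse matrix with arbitrary weights is given by lists. For $n\ge2$ its bound is at most a constant times (1), and it is nearly linear in $1/\varepsilon$.

## 5. Optimality of the algorithm

The *query complexity* of a goal on a class of matrices is the least number $q$ such that some randomized algorithm, always making at most $q$ queries, reaches the goal with probability at least $1-\sigma$ on every matrix of the class. All three kinds of queries are allowed, and other computation is free.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for*

$$\varepsilon\le\varepsilon_0,\qquad\exp(-\varepsilon^{-1/2})\le\sigma\le1/2,\qquad n\ge1/\varepsilon.$$

*(a) Let $4\le s\le n$. On stochastic $n\times n$ matrices with at most $s$ nonzero entries per row, the query complexity of the goal $f(p)\le\varepsilon$ is*

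$$\Theta\left(\min\left\{\Big(\frac{L}{\varepsilon^2}\Big)^{2/3},\ \frac{\sqrt{sL}}{\varepsilon},\ \frac{s\ln s}{\varepsilon\ln(1/\varepsilon)}\right\}\right).\tag{5}$$

*(b) On all stochastic $n\times n$ matrices, the query complexity of the goal $\|Ap\|_\infty\le\varepsilon$ is $\Theta(\sqrt L\,\varepsilon^{-3/2})$.*

*The constants are absolute, and both lower bounds hold already for link matrices.*

For $s\ge(L/\varepsilon^2)^{1/3}$, and in particular for $s=n$, expression (5) has the order of its first term. So in the range of Theorem 2, the operation counts of Theorem 1(a) and (b) are optimal for general matrices, including the powers of $L$.

It is suggested in [1] that $f(p)$ is very close to $\|Ap\|_\infty$. In terms of worst-case complexity the two differ by a power of $\varepsilon$. The reason is that the one-sided goal lets us replace the unknown residual of the walk by its majorant (4).

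**Remark 4.** In the range of Theorem 2, the lower bound (5) also holds under condition $\bar S$, for a suitable dimension $n\le1/\varepsilon$ in place of $n\ge 1/\varepsilon$. One simply omits the padding in the proof. Under $\bar S$ some restriction on $n$ is necessary, because for $n\ge s/\varepsilon$ the uniform distribution already satisfies $\|Ap\|_\infty\le\varepsilon$.

The second and third terms of (5) count queries only. We do not prove that the number of arithmetic operations can match them. Under $\bar S$, Theorem 1(c) comes within a factor $O(L\ln^2(1/\varepsilon))$ of them. Closing this gap remains open. We have not tried to optimize the numerical constants.

## Appendix: Proofs of the theorems

Vector inequalities are coordinatewise. A scalar in such an inequality stands for a constant vector.

### A.1. The good event

Number the rounds $q=0,1,\dots$. In round $q$ we have $\theta=\theta_q=2^q\mu/K$ and $k=K2^{-q}$, so $h$ and $B$ are not random.

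Let $\mathcal G$ be the event that (2) holds

- for the initial walk, if there is one, with $T=T_0$ and $\eta=K/M$;
- for every round $q\le\log_2K$, with $T=MB$ and $\eta=\sqrt{\ell/h}\le1/2$.

For this definition, a round that ends early or does not take place is completed by fictitious draws from row $1$.

We have $M\ge32$ and $K\le16M$. Hence $T_0\le4M^2\ell$ and

$$B\le6\ell\sqrt{4+16M}+1\le25\ell\sqrt M.$$

At most $\log_2M+5\le2\sqrt M$ rounds are involved, so the lengths $T$ sum to at most $54M^2\ell$. By Lemma 1 and the inequality $\ell^2\le3e^{\ell/2}$,

$$1-\Pr(\mathcal G)\le2(54M^2\ell)^2e^{-\ell}\le17496\,M^4e^{-\ell/2}\le M^7e^{-\ell/2}\le\sigma.$$

In A.2–A.4 we work on $\mathcal G$ and analyse the algorithm without the cut-off. The bounds obtained show that the cut-off does not occur on $\mathcal G$.

### A.2. Analysis of the rounds

**Lemma 2.** *On $\mathcal G$, the algorithm makes at most $1+\log_2K$ rounds, and $|\operatorname{supp}y|\le k$ throughout each round. Let $b$ be the initial vector, let $\theta_*$ be the last threshold, and put $Y=X-x\ge0$ at termination. Then*

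$$0\le b+AY\le8\theta_*,\qquad\|Y\|_1\ge M(\theta_*-\theta_0).\tag{6}$$

*This remains true for an inexact Step 5, provided its error is at most $\theta/2$ whenever the current vectors satisfy $\|b\|_1\le\mu$, $b+Ay\ge0$ and $|\operatorname{supp}y|\le k$.*

*Proof.* Consider a round $q\le\log_2K$ whose input $b^q\ge0$ satisfies $\|b^q\|_1\le\mu$. Put $r=b^q+Ay$. Its coordinates always sum to $\|b^q\|_1$. We claim that at each visit to Step 3:

(I) $r\ge0$, and $r_i\ge\theta$ for all $i\in\operatorname{supp}y$;

(II) $\|\hat r-r\|_\infty\le\theta$.

Both hold initially. Suppose they hold and vertex $i$ is chosen. By (II), $r_i\ge2\theta$. The push lowers $r_i$ by at most $\delta\le\theta$ and lowers no other coordinate. So (I) holds after Step 4, and it implies $|\operatorname{supp}y|\le\mu/\theta=k$. In particular, a refresh made now has error at most $\theta/2$.

For (II), fix $j$. Let $\tau$ be the time of its last refresh in this round, or $0$ if there has been none. Then $\hat r_j-r_j$ equals its value at time $\tau$ plus $\delta\big(N_j(\tau,t)-\Lambda_j(\tau,t)\big)$. Moreover $N_j(\tau,t)\le h$. By (2) with $\eta=\sqrt{\ell/h}$,

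$$|\hat r_j-r_j|\le\frac\theta2+\frac\theta B\cdot3\sqrt{h\ell}\le\theta.$$

This proves the claim.

Let $y^q$ be the final $y$ of the round, and let $b^{q+1}$ be the vector formed in Step 6. If $\hat r_j\ge3\theta$, then $r_j-b^{q+1}_j\in[0,2\theta]$. Otherwise $r_j-b_j^{q+1}=r_j\in[0,4\theta]$. Thus

$$0\le b^q+Ay^q-b^{q+1}\le4\theta_q.\tag{7}$$

Summing the coordinates gives $\|b^{q+1}\|_1\le\|b^q\|_1\le\mu$.

Every nonzero coordinate of $b^{q+1}$ is at least $2\theta_q=\theta_{q+1}$. So if $b^{q+1}\ne0$, then $\theta_{q+1}\le\mu$, which means $q+1\le\log_2K$. The argument therefore applies to the next round, and the number of rounds is as claimed.

In the last round $b^{q+1}=0$. Summing (7) over all rounds and using $\sum_q\theta_q\le2\theta_*$ gives the first part of (6).

Every round except the last ends with some $\hat r_j\ge3\theta$. It must therefore have ended because $t=MB$, so $\|y^q\|_1=M\theta_q$. Summing over these rounds gives the second part of (6). ∎

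### A.3. Proof of Theorem 1

**Accuracy of the walk start.** Here $\mu=K/M$ and $\theta_0=1/M$. Inequality (4) with $\eta=K/M$ and $T=T_0$ gives $Ax\le b+\theta_0$. By (6),

$$AX\le b+AY+\theta_0\le9\theta_*,\qquad\|X\|_1\ge1+M(\theta_*-\theta_0)=M\theta_*.$$

Hence $f(p)\le9/M\le\varepsilon$.

**Accuracy of the uniform start.** Here $X=Y$, $\theta_0=1/(16n_0)$ and $b\le16\theta_0$.

If $\theta_*\ge2\theta_0$, then $b\le8\theta_*$. So (6) gives $\|AY\|_\infty\le8\theta_*$ and $\|Y\|_1\ge M\theta_*/2$. Hence $\|Ap\|_\infty\le16/M\le\varepsilon$.

If $\theta_*=\theta_0$, the coordinates of $b+AY$ lie in $[0,1/(2n_0)]$ and sum to $1$. This forces $n\ge2n_0$, so $n_0=M$. For $i\le M$,

$$Y_i\ge b_i-(b+AY)_i\ge\frac1{2M}.$$

Thus $\|Y\|_1\ge1/2$. Also $\|AY\|_\infty\le1/M$, so $\|Ap\|_\infty\le2/M\le\varepsilon$.

**Cost.** Keep the indices with $\hat r_i\ge3\theta$ in a doubly linked list. Then Steps 3 and 4 cost $O(1)$ each.

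A refresh can scan $\operatorname{supp}y$ with entry queries. In case (c) it can instead scan column $j$ when $s<k$. Either way it costs $O(\min\{k,d\})=O(h)$. A round has at most $MB/h$ refreshes.

Steps 2 and 6, including the clearing of used coordinates, cost $O(|\operatorname{supp}b^q|+MB)$. For $q\ge1$ we have $|\operatorname{supp}b^q|\le\mu/\theta_q\le16M$. For $q=0$ we charge this term to the start.

A round therefore costs

$$O(MB)=O\left(M\ell+M\sqrt{\ell\min\{K2^{-q},d\}}\right),$$

and all rounds together cost

$$O\left(M\ell\ln M+M\sqrt\ell\,\min\{\sqrt K,\ \sqrt d\,\ln M\}\right).\tag{8}$$

The first term is $O(\Delta)$.

In (a), the walk costs $O(M^2\ell/K)=O((M^2\ell)^{2/3}+M\ell)$, and $M\sqrt{K\ell}=O((M^2\ell)^{2/3})$. In (b) and (c), the start costs $O(M)$ and $K\le16M$. So (8) gives all three stated bounds.

If $\sigma\ge\exp(-\varepsilon^{-1/2})$, then $L\le2\varepsilon^{-1/2}$. The ratios of $\Delta$ to the main terms in (a) and (b) are $(\varepsilon L)^{1/3}\ln(1/\varepsilon)$ and $(\varepsilon L)^{1/2}\ln(1/\varepsilon)$. Both are bounded.

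**Sparse rows given by lists.** Within a round, only rows in $\operatorname{supp}y$ are needed. When $i$ is first chosen in the round, read its row and build an alias table. This takes $O(s)$ operations and allows each later draw in time $O(1)$ [18]. Also append $(i,p_{ij})$ to a list kept for each out-neighbour $j$.

A refresh of $j$ scans this list, which has at most $\min\{k,d\}$ items. By Lemma 2, at most $\sum_qK2^{-q}\le2K$ rows are read in total. Thus, under condition $S$,

$$\text{the rounds can be run with }O(sK)\text{ queries and }O(sK)\text{ extra operations.}\tag{9}$$

This proves the last assertion of (c).

**Link matrices given by lists.** Let $s_i$ be the number of links leaving $i$. A transition is drawn by reading a uniformly random link.

Call row $i$ *long* in the current round if $s_i\ge3k$. Read and store the other rows of $\operatorname{supp}y$ as above, and omit the long rows from the sum in Step 5. The extra cost is $O(k^2)$ per round, and $O(K^2)=O((M^2\ell)^{2/3})$ in total.

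It remains to check the error condition of Lemma 2. A long row has at least $2k$ links to vertices outside $\operatorname{supp}y$. Since $r=b^q+Ay\ge0$,

$$\mu\ge\sum_{j\notin\operatorname{supp}y}r_j\ge\sum_{i\text{ long}}y_i\,\frac{2k}{s_i}.$$

The omitted part of any refresh is therefore at most $\sum_{i\text{ long}}y_i/s_i\le\mu/(2k)=\theta/2$. This completes the proof of Theorem 1. ∎

### A.4. Upper bounds in Theorem 2

Theorem 1 gives the upper bound in (b) and the first term of (5). It remains to obtain the other two terms, since we may then use the best of the three algorithms.

**The third term.** Use the point start. By (9) it makes $O(sK)=O(sM/\nu)$ queries. Since $\nu\ge\ln M/(4\ln s)$, this is the required bound. We check the accuracy.

If $\theta_*\ge2\theta_0$, then (6) gives $AY\le8\theta_*$ and $\|Y\|_1\ge M\theta_*/2$, so $f(p)\le16/M$.

Suppose $\theta_*=\theta_0=1/K$. By the choice of $\nu$,

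$$\nu\le1+s+\dots+s^{\nu-1}\le\sqrt M.$$

In particular, at most $\sqrt M$ vertices lie at directed distance less than $\nu$ from vertex $1$. By (6), $r=e_1+AY$ is a probability vector with

$$r\le\frac8K\le\frac\nu{2M}\le\frac1{2\sqrt M}.$$

So these vertices carry at most half of its mass.

Put $\rho_j=\min\{\nu,\operatorname{dist}(1,j)\}$. Then $\rho_1=0$, and $\rho_j-\rho_i\le1$ whenever $p_{ij}>0$. Therefore

$$\frac\nu2\le\langle\rho,r\rangle=\sum_iY_i\sum_jp_{ij}(\rho_j-\rho_i)\le\|Y\|_1.$$

Together with $AY\le r\le\nu/(2M)$, this gives $f(p)\le1/M$.

**The second term.** There are three cases.

- If $s<4\ell$, the point start uses $O(sM)=O(M\sqrt{s\ell})$ queries.
- If $4\ell\le s\le M^2\ell$, use the walk start with $K=\lfloor M\sqrt{\ell/s}\rfloor\in[1,M/2]$. Its accuracy was proved in A.3 for every such $K$. By (9), it makes $T_0+O(sK)=O(M\sqrt{s\ell})$ queries.
- If $s>M^2\ell$, the first term of (5) is smaller than the second.

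### A.5. The hard matrices

From here on, $k,m,R,g,\kappa$ are positive integer parameters with $k\ge2$. They are unrelated to the variables of the algorithm.

The graph has $R$ blocks, indexed by $a\in\{0,\dots,R-1\}$. Block $a$ contains the vertices

$$u^+_{ai},\,u^-_{ai}\quad(1\le i\le m),\qquad v^+_{aj},\,v^-_{aj}\quad(0\le j<k).$$

The links depend on signs $z_{aij}\in\{+1,-1\}$.

- If $z_{aij}=+1$, there are links $u^+_{ai}\to v^+_{aj}$ and $u^-_{ai}\to v^-_{aj}$.
- If $z_{aij}=-1$, there are links $u^+_{ai}\to v^-_{aj}$ and $u^-_{ai}\to v^+_{aj}$.
- Both $v^+_{aj}$ and $v^-_{aj}$ link to all $m$ vertices $u^+_{a'i}$ of the block $a'=(ka+j)\bmod R$. We write $(a,j)\to a'$.

The blocks thus form a generalized de Bruijn graph [20]. Each block is the target of exactly $k$ pairs $(a,j)$. Out-degrees are $k$ or $m$, and in-degrees are at most $\max\{m,2k\}$.

To reach dimension $n$, add padding vertices with no incoming links and with the same outgoing links as $v^+_{00}$. Let $P_z$ be the resulting link matrix.

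Number the vertices so that each $+$ vertex is next to its $-$ partner, and order all lists by number. Then every entry query and every list query depends on at most one sign. So does a transition query, once it is implemented as reading a uniformly random position of a row list.

**Lemma 3.** *Put $\beta=R(m+2k)\varepsilon$. Suppose that $\sigma\le1/2$, $n\ge2R(m+k)$, and*

$$k^\kappa\ge R,\quad256\kappa\beta\le1,\quad2g\le m,\quad250Rk\varepsilon\le\sqrt{g/m},\quad Rk\ge8\sigma e^{3g}.\tag{10}$$

*Then every algorithm making at most $Rmk/16$ queries fails to reach $\|Ap\|_\infty\le\varepsilon$ with probability greater than $\sigma$ on some $P_z$. If $m=k$, the same holds for the goal $f(p)\le\varepsilon$.*

*Proof.* Choose the signs independently and uniformly. Fix all other randomness, including the positions used in transition queries. With each query, reveal the sign on which it depends, if there is one. Condition on the whole sequence of revealed signs. The answer $p$ is now fixed, and the unrevealed signs remain independent and uniform. It suffices to bound the conditional probability of success by $e^{-2\sigma}$, which is less than $1-\sigma$.

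Move the mass of the padding vertices to $v^+_{00}$. This does not change $P_z^Tp$. It therefore preserves the inequality $f(p)\le\varepsilon$ and leaves the residuals at all vertices $v^-_{aj}$ unchanged. These are the only consequences of success that we use.

*Constraints that do not depend on the signs.* Write $p(v)$ for the mass at vertex $v$, and put

$$W_a=\sum_i\big(p(u^+_{ai})+p(u^-_{ai})\big),\qquad V_{aj}=p(v^+_{aj})+p(v^-_{aj}),\qquad F_a=\sum_{(a',j)\to a}V_{a'j}.$$

The pair $v^\pm_{aj}$ receives total inflow $W_a/k$, and $u^+_{ai}$ receives $F_a/m$. So $f(p)\le\varepsilon$ implies

$$\lambda_{aj}:=V_{aj}-\frac{W_a}k+2\varepsilon\ge0,\qquad m\,p(u^+_{ai})\ge F_a-m\varepsilon.\tag{11}$$

These conditions do not involve $z$. If one of them is violated, failure is certain, so assume they all hold.

Let $W=\sum_aW_a$. The $V_{aj}$, and also the $F_a$, sum to $1-W$. Summing the second condition of (11) gives $\sum_{a,i}p(u^+_{ai})\ge1-W-Rm\varepsilon$. Also $\sum_{a,j}\lambda_{aj}=1-2W+2Rk\varepsilon$. Consequently,

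$$\sum_{a,j}\lambda_{aj}+\sum_{a,i}p(u^-_{ai})\le\beta,\qquad W\ge\frac{1-\beta}2.\tag{12}$$

*The mass is spread over all blocks.* For $\mathbf W=(W_a)$, define the averaging operator

$$(\Pi\mathbf W)_a=\frac1k\sum_{(a',j)\to a}W_{a'}.$$

It is monotone and preserves constants. By (11),

$$W_a\ge F_a-m\varepsilon\ge(\Pi\mathbf W)_a-\beta/R.$$

Iterating gives $F_a-m\varepsilon\ge(\Pi^\kappa\mathbf W)_a-\kappa\beta/R$.

The $(a,a')$ entry of $\Pi^\kappa$ is the fraction of integers $J\in[0,k^\kappa)$ with $k^\kappa a'+J\equiv a\pmod R$. This fraction is at least $\lfloor k^\kappa/R\rfloor/k^\kappa\ge1/(2R)$. By (10)–(12),

$$p(u^+_{ai})\ge\frac1{Rm}\left(\frac{1-\beta}4-\kappa\beta\right)\ge\frac1{5Rm}.$$

Put $w_{ai}=p(u^+_{ai})-p(u^-_{ai})$. If $w_{ai}<1/(10Rm)$, then $p(u^-_{ai})>1/(10Rm)$. By (12), there are at most $10Rm\beta\le Rm/16$ such pairs $(a,i)$.

*Many constraints are tight and largely unexplored.* Call a triple $(a,i,j)$ *free* if its sign is unrevealed and $w_{ai}\ge1/(10Rm)$. At most $Rmk/8$ triples are not free.

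Call a pair $(a,j)$ *critical* if it has at least $m/2$ free triples and $\lambda_{aj}\le2\beta/(Rk)$. The first requirement fails for at most $Rk/4$ pairs. By (12), the second fails for at most $Rk/2$. So at least $Rk/4$ pairs are critical.

The inflow to $v^\pm_{aj}$ equals

$$\frac{W_a}{2k}\pm Z_{aj},\qquad Z_{aj}=\frac1{2k}\sum_iz_{aij}w_{ai}.$$

If $\|Ap\|_\infty\le\varepsilon$, the constraint at $v^-_{aj}$ confines $Z_{aj}$ to a fixed interval of length $2\varepsilon$.

If only $f(p)\le\varepsilon$ is required, the constraints at the two vertices give

$$\frac{W_a}{2k}-p(v^-_{aj})-\varepsilon\le Z_{aj}\le p(v^+_{aj})+\varepsilon-\frac{W_a}{2k}.$$

This interval has length $\lambda_{aj}$. For a critical pair and $m=k$, that is at most $2\beta/(Rk)=6\varepsilon$.

Condition also on all signs that are not free. In both cases, success requires that for each critical pair the sum $Z'_{aj}$ of the free terms of $Z_{aj}$ lie in a fixed interval of length at most $6\varepsilon$.

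*Anticoncentration.* The sum $Z'_{aj}$ has at least $m/2\ge g$ independent signs, with coefficients at least $\gamma=1/(20Rmk)$. Split them as evenly as possible into $g$ groups. Each group has at least $m/(4g)$ terms.

The sum $\zeta$ over one group is symmetric and satisfies

$$\mathbb E\zeta^2\ge\frac{\gamma^2m}{4g},\qquad \mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2.$$

The Paley–Zygmund inequality gives

$$\Pr\left(\zeta^2\ge\tfrac14\mathbb E\zeta^2\right)\ge\frac9{16}\cdot\frac{(\mathbb E\zeta^2)^2}{\mathbb E\zeta^4}\ge\frac3{16}.$$

Thus $\zeta\ge\frac\gamma4\sqrt{m/g}$ with probability at least $3/32>e^{-3}$. The groups are independent, so with probability at least $e^{-3g}$,

$$Z'_{aj}\ge\frac\gamma4\sqrt{mg}=\frac{\sqrt{g/m}}{80Rk}>3\varepsilon,$$

where the last step uses (10). By symmetry, the same probability bound holds for $Z'_{aj}<-3\varepsilon$.

An interval of length at most $6\varepsilon$ misses at least one of the rays $(3\varepsilon,\infty)$ and $(-\infty,-3\varepsilon)$. Each critical pair therefore violates its constraint with probability at least $e^{-3g}$. Different pairs use disjoint sets of signs. By (10), the probability of success is at most

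$$(1-e^{-3g})^{Rk/4}\le\exp\left(-\tfrac14Rk\,e^{-3g}\right)\le e^{-2\sigma}.\qquad∎$$

### A.6. Lower bounds in Theorem 2

Put $D=(L/\varepsilon^2)^{1/3}$. The assumptions give

$$\ln(1/\varepsilon)\le L\le2\varepsilon^{-1/2},\qquad\varepsilon^{-2/3}\le D\le2\varepsilon^{-5/6}.$$

All estimates below hold for sufficiently small $\varepsilon_0$, uniformly in $\sigma$, $s$ and $n$.

We always choose $g\le L/9$. Then $8\sigma e^{3g}\le8\varepsilon^{-1/3}$, so the last condition of (10) follows from $Rk\ge8\varepsilon^{-1/3}$. The second condition of (10) gives $2R(m+k)\le2\beta/\varepsilon\le1/\varepsilon\le n$, so the construction fits in dimension $n$.

**Part (a).** Let $c_0=1/(18\cdot250^2)$, and choose

$$k=m=\min\{\lfloor s/2\rfloor,\lfloor c_0D\rfloor\},\qquad g=\min\{\lfloor L/9\rfloor,\lfloor k/2\rfloor\},\qquad\kappa=\left\lceil\frac{\ln(1/\varepsilon)}{\ln k}\right\rceil,$$

$$H=\frac1\varepsilon\min\left\{\frac{\sqrt{g/k}}{250},\frac1{768\kappa}\right\},\qquad R=\lfloor H/k\rfloor.$$

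Then $k\ge2$, $g\ge1$ and $g\ge\min\{L/18,k/3\}$. Every row has $k\le s$ nonzero entries. Without padding, every column has at most $2k\le s$, which justifies Remark 4.

We claim that $H\ge D$. The bound $k\le c_0D$ gives

$$\frac1{250\varepsilon}\sqrt{\frac L{18k}}\ge D.$$

The quantities $1/(250\sqrt3\,\varepsilon)$ and $1/(768\kappa\varepsilon)$ are both $\Omega(1/(\varepsilon\ln(1/\varepsilon)))$, so they also exceed $D$. This proves the claim.

It follows that $H\ge k$ and $D/2\le H/2\le Rk\le H$. We can now check (10).

- The first condition holds because $k^\kappa\ge1/\varepsilon\ge R$.
- The second and fourth follow from $Rk\le H$.
- The third holds by the choice of $g$.
- The fifth follows from $Rk\ge D/2\ge8\varepsilon^{-1/3}$.

Since $k\le1/\varepsilon$, we have $\kappa\le2\ln(1/\varepsilon)/\ln k$. By Lemma 3, the query complexity exceeds

$$\frac{Rk^2}{16}\ge\frac{kH}{32}=\Omega\left(\min\left\{\frac{\sqrt{kL}}\varepsilon,\ \frac{k\ln k}{\varepsilon\ln(1/\varepsilon)}\right\}\right).$$

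If $k=\lfloor s/2\rfloor$, these two terms have the order of the last two terms of (5). If $k=\lfloor c_0D\rfloor$, the first has order $D^2$ and the second has order $D/\varepsilon\ge D^2$. Since $D^2$ is the first term of (5), the lower bound follows in both cases.

**Part (b).** Choose

$$R=\kappa=1,\qquad m=\left\lfloor\frac1{768\varepsilon}\right\rfloor,\qquad g=\lfloor L/9\rfloor,\qquad k=\left\lfloor\frac{\sqrt{g/m}}{250\varepsilon}\right\rfloor.$$

Then $k=\Theta(\sqrt{L/\varepsilon})$. Hence $8\varepsilon^{-1/3}\le k\le m$, and also $2g\le m$. In particular $256\beta\le768m\varepsilon\le1$, and all conditions of (10) hold. By Lemma 3, the query complexity exceeds

$$\frac{mk}{16}=\Omega\left(\sqrt L\,\varepsilon^{-3/2}\right).$$

This completes the proof of Theorem 2. ∎
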